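# Minimax Generalization Bound of Linear Discriminant Analysis under Linear Covariance Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian and Tao showed that, with $N$ examples in dimension $D$, covariance estimation costs Fisher's linear discriminant analysis (FLDA) a fraction of about $D/N$ of its discrimination power, whatever the spectrum of the covariance. This paper determines how far any method can reduce that cost when the covariance is known to lie in a given linear space $\mathcal L$ of matrices. For every $\mathcal L$ and every $N\ge D$, the minimax loss equals $d(\mathcal L)/N$ up to absolute constants. The quantity $d(\mathcal L)$ measures the number of directions in which the boundary of the positive semidefinite cone of $\mathcal L$ is curved, and it can differ greatly from the number of parameters. It follows that the covariance term of the Bian–Tao bound can be removed if and only if $d(\mathcal L)=o(D)$. For example, Kronecker sums of two equal-sized factors reduce the loss to order $\sqrt D/N$, whereas tridiagonal structure leaves the minimax loss exactly equal to that of ordinary FLDA.

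## I. Introduction

FLDA projects data onto the directions that best separate the class means relative to the common covariance. Bian and Tao [1] studied it for Gaussian classes when $D/N\to\gamma<1$. They proved that the retained fraction $\delta_i$ of the $i$-th population discrimination power $\lambda_i$ asymptotically satisfies
$$
\delta_i\ge{\max}^2\Big\{\cos\Big(\arccos\sqrt{\lambda_i/(\lambda_i+\gamma)}+\arccos\sqrt{1-\gamma}\Big),0\Big\}.\tag{1}
$$
The first angle comes from estimating the means, and the second from estimating the covariance. The bound does not involve the spectrum of the covariance, and it asks for only about $D$ examples to handle about $D^2/2$ unknown entries. These two features raise two questions:

1. Covariances often have a known structure with far fewer parameters. Which structures allow the second angle to be reduced, while keeping the guarantee free of the spectrum?
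2. If the number of parameters does not set the required sample size, what does?

### A. The Contribution of this Paper

We answer both questions for all linear covariance models in the sense of Anderson [2]. To each model we attach a number $d\le D$, computed by linear algebra at its singular members. We show that $d/N$ takes the place of $D/N$.

The lower bound holds for every method. It comes from a regression problem hidden near each curved point of the boundary of the model.

The upper bound has two ingredients. A degree estimate for the variety of kernels gives a pilot estimator that is accurate at every condition number. A trace inequality for sections of the operator-norm ball then removes a logarithmic factor, so that the two bounds match.

### B. Tools

We use four published results.

**Proposition 1** ([3], [4, Ch. 2]). If $\xi$ is a centered Gaussian vector and $g$ is bounded and nonincreasing, then $\mathbb Eg(\|\xi+v\|)\le\mathbb Eg(\|\xi\|)$ for every $v$. If $\widehat\Sigma$ is the second-moment matrix of $n$ independent $\mathcal N(0,I)$ vectors and $Y$ is symmetric, then for $t\ge 0$,
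$$
\mathbb P\Big\{|\mathrm{Tr}\,Y(\widehat\Sigma-I)|>2\|Y\|_F\sqrt{t/n}+2\|Y\|t/n\Big\}\le2e^{-t}.
$$

**Proposition 2** (Bézout's theorem for the Segre variety [5]). A system of equations on $\mathbb C^k\times\mathbb C^l$, each affine in each of the two groups of variables, has at most $\binom{k+l}{k}$ isolated solutions.

**Proposition 3** (Lelong and Wirtinger; see [6]). Let $X$ be an irreducible complex affine variety of dimension $k$, and let $\omega_k$ be the volume of the unit ball of $\mathbb C^k$. The $2k$-dimensional volume of $X$ in a ball of radius $t$ is at most $\deg(X)\,\omega_kt^{2k}$. It is at least $\omega_kt^{2k}$ if the center lies in $X$. Hence an $\eta$-separated subset of $X$ in a ball of radius $R$ has at most $\deg(X)(1+2R/\eta)^{2k}$ points.

**Proposition 4** ([7]). Let $f$ be a real homogeneous polynomial with $f(e)\ne0$, such that $t\mapsto f(te-x)$ has only real roots for every real $x$. If $g:\mathbb R\to\mathbb R$ is convex, then the sum of $g$ over these roots, counted with multiplicity, is convex in $x$.

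### C. Notations

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The orthogonal projector onto a subspace $K$ is $P_K$, and $H|_K$ is the restriction of $H$ to a map $K\to\mathbb R^D$. The standard Gaussian distribution function is $\Phi$. The letter $C$ denotes absolute constants that may change from line to line.

A *linear model* is a linear space $\mathcal L$ of real symmetric $D\times D$ matrices that has dimension $m\ge2$ and contains a positive definite matrix. Its positive definite members form $\mathcal L_{++}$, and its singular positive semidefinite members form $\partial\mathcal L$.

## II. Main Result

### A. Bounding the Loss of Discrimination Power

Consider equally likely classes $\mathcal N(\mu_1,\Sigma)$ and $\mathcal N(\mu_2,\Sigma)$ with $\Sigma\in\mathcal L_{++}$, and put $a=(\mu_1-\mu_2)/2\neq0$. The population discrimination power is $\lambda=a^T\Sigma^{-1}a$. A direction $w$ retains the fraction
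$$
\delta(w)=\frac{(w^Ta)^2}{\lambda\,w^T\Sigma w},\qquad\delta(0)=0 .
$$
To isolate the cost of the covariance, we first reveal the means. The training data then amount to $N$ independent $\mathcal N(0,\Sigma)$ vectors. Define
$$
R_N(\mathcal L)=\inf_{\widehat w}\ \sup_{\Sigma\in\mathcal L_{++},\,a\ne0}\ \mathbb E\,[1-\delta(\widehat w)],
$$
where $\widehat w$ is any measurable, possibly randomized, function of the data and the means.

Call $A\in\partial\mathcal L$ *regular* if the rank is constant on a neighborhood of $A$ in $\partial\mathcal L$. Every point of maximal rank in $\partial\mathcal L$ is regular. Put
$$
r(A)=\dim\ker A,\qquad p(A)=\dim\{H|_{\ker A}:H\in\mathcal L\},\qquad d(\mathcal L)=\max_{A\text{ regular}}\frac{p(A)}{r(A)}.
$$
The proof of Lemma 1 shows that $p(A)-1$ is the number of nonzero principal curvatures of $\partial\mathcal L$ at $A$. We always have $1/D\le d(\mathcal L)\le D$. Both $d$ and $R_N$ are unchanged by a congruence $\mathcal L\mapsto X^T\mathcal LX$ with $X$ nonsingular.

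**Theorem 1.** *There are absolute constants $C,C_0$ such that the following hold for every linear model $\mathcal L$, with $d=d(\mathcal L)$.*

1. *For every $N\ge1$,*
$$
\frac1{216}\min\Big\{1,\frac dN\Big\}\le R_N(\mathcal L)\le C\,\frac dN\log\frac{eD}{d}.
$$
2. *If $N\ge D$, or if $N\ge C_0(d+1)\log(eD/d)$, then*
$$
\frac1{216}\,\frac dN\le R_N(\mathcal L)\le C\,\frac dN .
$$
3. *If $d=D\le N$, then $R_N(\mathcal L)=(D-1)/(N+1)$, and ordinary FLDA attains this value.*

The unrestricted model has $d=D$. The linear sample size found in [1] thus reflects the fact that the positive semidefinite cone is curved in only $D-1$ directions at a regular boundary point.

We now return to the setting of (1): $c+1$ classes with unknown means, $N/(c+1)$ examples in each, and fixed $\lambda_1,\dots,\lambda_c>0$. Choose coordinates in which $\Sigma=I$ and the between-class scatter is $\mathrm{diag}(\lambda_1,\dots,\lambda_c,0,\dots,0)$. Then $\delta_i$ is the squared cosine of the angle between $e_i$ and the learned subspace.

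**Corollary 1.** *Let $D/N\to\gamma\in(0,\infty)$, and let $\mathcal L_D$ be linear models.*

1. *If $d(\mathcal L_D)=o(D)$, there is a $c$-dimensional learned projection such that, uniformly over $\Sigma$ and the means,*
$$
\delta_i\ge\frac{\lambda_i}{\lambda_i+\gamma}-o_{\mathbb P}(1),\qquad i=1,\dots,c .
$$
2. *If $d(\mathcal L_D)\ge\kappa D$ for a fixed $\kappa>0$, then for every method and every $\lambda>0$ there are two-class problems of power $\lambda$ on which $\mathbb E\delta\le1/(1+\kappa\gamma)+o(1)$.*

The first bound is (1) with its second angle deleted. The second bound excludes the first as soon as $\lambda>1/\kappa$. So the second angle can be deleted for all $\lambda$ exactly when $d(\mathcal L_D)=o(D)$.

### B. Bounding the Error of Binary Classification

Again let the means be known. The Bayes error is $P_{Bayes}=\Phi(-\sqrt\lambda)$.

**Corollary 2.** *If $N\ge D$, some linear classifier has expected error at most $P_{Bayes}+Cd(\mathcal L)/N$ on every problem in the model. Conversely, suppose that $A\in\partial\mathcal L$ has a one-dimensional kernel. Then every classifier, linear or not, has worst-case expected error at least*
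$$
\Phi\left(-\sqrt{\lambda\,\Big(1-\frac{p(A)-1}{N+1}\Big)_+}\,\right)
$$
*over the problems of power at least $\lambda$.*

### C. Related Work

Without structure, the law of $\delta$ for known means goes back to Reed, Mallett and Brennan [8]. Exact proportional limits, which are sharper than (1), are known for two-class FLDA and its ridge version [9]–[11]. These results evaluate particular rules. Mourtada [12] found the exact minimax risk of random-design regression through increasingly flat Gaussian priors, and we use that device in Lemma 2.

For linear models, Anderson [2] obtained efficient estimators in fixed dimension by reweighting with a pilot estimate. Our second stage is a stochastic-approximation form of his idea. Zwiernik, Uhler and Richards [13] studied the likelihood when $N$ is a large multiple of $D$.

Much smaller samples suffice for banded [14] and Toeplitz [15] covariances in additive operator-norm error. Such bounds control discrimination power only through the condition number. The minimax theory of sparse discriminant analysis [16] also assumes bounded spectra. Improvements that are free of the spectrum are known when a symmetry group splits the model into blocks [17], [18]. We know of no earlier matching bounds for a general linear model.

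The closest precedent for our trace inequality, Lemma 5, is a theorem of Ball and Prodromou [19]. They proved it with the sharp bound $1$ for sections of the cube, that is, for spaces of diagonal matrices. Our proof for curved sections uses Güler's hyperbolic barrier [20] and a penalized maximum principle in the style of Omori and Yau [21].

## III. Proof of Main Result

This section states six lemmas and deduces Theorem 1 from them. Their proofs are in Section V. Throughout, $d=d(\mathcal L)$ and
$$
h=d\log(eD/d).
$$

### A. On the Boundary $\partial\mathcal L$

Fix a regular $A$, write $r=r(A)$ and $p=p(A)$, and fix $E\in\mathcal L_{++}$. After a congruence, $A=\mathrm{diag}(0_r,I_{D-r})$, and the upper-left block of $E$ is $E_{11}=I_r$.

**Lemma 1.** *For every $H\in\mathcal L$, the block $H_{11}$ is a multiple of $I_r$. The space $\mathcal B=\{H_{21}:H\in\mathcal L,\ H_{11}=0\}$ has dimension $p-1$, and*
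$$
B^TB=r^{-1}\|B\|_F^2\,I_r\qquad(B\in\mathcal B).\tag{2}
$$
*Moreover, $r<D$ and $p\le D$.*

Near $A$, the first $r$ coordinates behave as the responses of a regression whose unknown coefficient lies in $\mathcal B$. This gives the lower bounds.

**Lemma 2.** *The following hold.*

1. $R_N(\mathcal L)\ge(p-1)/(rN+p+1)$.
2. *If $r=1$, then $R_N(\mathcal L)\ge\min\{1,(p-1)/(N+1)\}$.*
3. $R_N(\mathcal L)\ge1/(216\,rN)$.

### B. Properties of the Kernels

Let $Z_1,Z_2,\dots$ be the irreducible components of the hypersurface $\{\det=0\}$ in the complexification $\mathcal L_{\mathbb C}$. There are at most $D$ of them.

Let $Z_j^\circ$ consist of the points $A\in Z_j$ that lie on no other component, at which $r(A)$ takes its minimum $r_j$ over $Z_j$ and, subject to this, $p(A)$ takes its maximum $p_j$. This set is dense in $Z_j$, Zariski open in $\{\det=0\}$, and invariant under multiplication by nonzero scalars.

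Call $j$ *active* if $Z_j^\circ$ meets $\partial\mathcal L$. Points of $Z_j^\circ\cap\partial\mathcal L$ are regular, so active indices satisfy
$$
1\le p_j\le D,\qquad p_j\le d\,r_j.\tag{3}
$$
Let $\mathcal K_j$ be the set of kernels of these points, and put $\mathcal K=\bigcup_j\mathcal K_j$.

**Lemma 3.** *Suppose $I\in\mathcal L$.*

1. *There is a dense open set of "generic" $H\in\mathcal L$ such that, for every eigenvalue $\theta$ of $H$, the matrix $H-\theta I$ lies in some $Z_j^\circ$. For the smallest and largest eigenvalues, $j$ is active.*
2. *For $H\in\mathcal L$ and $K\in\mathcal K$, we have $P_KHP_K=\ell_K(H)P_K$ for a scalar $\ell_K(H)$, and $\|H\|=\sup_{K\in\mathcal K}|\ell_K(H)|$.*
3. *For active $j$ and $0<\varepsilon\le1$, every subset of $\{P_K:K\in\mathcal K_j\}$ that is $\varepsilon$-separated in Frobenius norm has log-cardinality at most $Cr_jh+2p_j\log(1/\varepsilon)$.*

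It therefore suffices to fit the variance on this small family of subspaces. Let $\widehat\Sigma$ be the second-moment matrix of $n$ centered examples, and let $U_K$ be any basis matrix of $K$. For $\Sigma'\in\mathcal L_{++}$, define
$$
T_K(\Sigma')=\frac{\mathrm{Tr}\big((U_K^T\Sigma'U_K)^{-1}U_K^T\widehat\Sigma U_K\big)}{\dim K},\qquad \mathrm{dis}(\Sigma')=\sup_{K\in\mathcal K}|T_K(\Sigma')-1|.
$$
The function $\mathrm{dis}$ is continuous. The *pilot estimator* $\widetilde\Sigma$ is the first member of a fixed dense sequence in $\mathcal L_{++}$ whose discrepancy is less than $\inf\mathrm{dis}+\sqrt{d/n}$.

**Lemma 4.** *Put $\rho=\min\{1,\|\Sigma^{-1/2}\widetilde\Sigma\Sigma^{-1/2}-I\|\}$. For every $\Sigma\in\mathcal L_{++}$ and $s\ge0$,*
$$
\mathbb P\{\rho^2>C(h+ds)/n\}\le e^{-s}.
$$
*In particular, $\mathbb E\rho^2\le Ch/n$.*

### C. Properties of the Projection onto $\mathcal L$

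The logarithm in $h$ pays for accuracy in all directions at once. The next lemma shows that a single direction costs only $d$.

**Lemma 5.** *Suppose $I\in\mathcal L$, and let $L_1,\dots,L_m$ be a Frobenius-orthonormal basis of $\mathcal L$. If $Q$ is a quadratic form on $\mathcal L$ with $0\le Q(H)\le\|H\|^2$, then*
$$
\sum_{i=1}^mQ(L_i)\le6d .
$$

Let $\Pi_{\mathcal L}$ be the Frobenius projection onto $\mathcal L$, and let $\Pi_2$ be the projection onto the ball of radius $2$ in $\mathbb R^D$. Given centered examples $x_0,\dots,x_{n-1}$, set
$$
w_0=a,\qquad w_{t+1}=\Pi_2\Big(w_t-\frac2{t+2}\big(\Pi_{\mathcal L}(x_tx_t^T)\,w_t-a\big)\Big).\tag{4}
$$

**Lemma 6.** *If $I,\Sigma\in\mathcal L$, $\|\Sigma-I\|\le1/2$ and $\|a\|=1$, then*
$$
\mathbb E[1-\delta(w_n)]\le\frac{9\|\Sigma-I\|^2}{n^2}+\frac{972\,d}{n}.
$$

### D. Proof of Theorem 1

*Lower bound.* Choose a regular $A$ with $p/r=d$. If $p=1$, use Lemma 2(3). If $p\ge2$, Lemma 2(1) gives $R_N\ge d/(2N+3d)\ge\frac15\min\{1,d/N\}$.

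*Upper bound in part 1.* Take $\widehat w=\widetilde\Sigma^{-1}a$, with $n=N$. In coordinates where $\Sigma=I$,
$$
1-\delta(\widehat w)=\sin^2\angle(\widehat w,\widetilde\Sigma\widehat w)\le\rho^2.\tag{5}
$$
Now apply Lemma 4.

*Upper bound in part 2.* First let $N\ge C_0(d+1)\log(eD/d)$, with $C_0$ large. Compute $\widetilde\Sigma$ from $n=\lfloor N/2\rfloor$ examples. Change coordinates so that $\widetilde\Sigma=I$, normalize $a$, and run (4) on $n$ other examples.

On the event $\rho\le1/3$, the new coordinates satisfy $\|\Sigma-I\|\le3\rho/2\le1/2$. Lemma 6, applied conditionally on the pilot, gives
$$
\mathbb E[1-\delta(w_n)]\le\mathbb P\{\rho>1/3\}+C\,\mathbb E\rho^2/n^2+Cd/n .
$$
Take $s$ to be a small constant multiple of $n/d$ in Lemma 4. The first term is then at most $e^{-s}\le Cd/n$. Also $\mathbb E\rho^2\le Ch/n\le Cd$. The total is at most $Cd/N$.

It remains to treat $D\le N<C_0(d+1)\log(eD/d)$. If $d\ge1$, this inequality bounds $D/d$ by an absolute constant. If $d<1$, it bounds $D$, because $d\ge1/D$, and hence again bounds $D/d$. In both cases part 1 suffices.

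*Part 3.* Since $p\le D$, the equality $d=D$ forces $r=1$ and $p=D$ at some regular point. Lemma 2(2) gives the lower bound.

For FLDA, we may assume $\Sigma=I$ and $a=e_1$. Then $\widehat\Sigma^{-1}a$ is proportional to $(1,-\widehat\beta)$, where $\widehat\beta$ is the least-squares coefficient of the first coordinate on the others. The quantity $\|\widehat\beta\|^2$ is a ratio $\chi^2_{D-1}/\chi^2_{N-D+2}$ of independent variables. Thus $1-\delta=\|\widehat\beta\|^2/(1+\|\widehat\beta\|^2)$ is a beta variable with mean $(D-1)/(N+1)$. This is the real form of the law in [8]. ∎

## IV. Evaluations on Concrete Models

We evaluate $d$ exactly for four families. The table shows representative cases with $N\ge D$.

| Model | Parameters | $d$ | $R_N$ |
|---|---|---|---|
| Unrestricted | $D(D+1)/2$ | $D$ | $(D-1)/(N+1)$ |
| Tridiagonal | $2D-1$ | $D$ | $(D-1)/(N+1)$ |
| Generic | $D+1$ | $D$ | $(D-1)/(N+1)$ |
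| Kronecker sum, two equal-sized factors | $D+\sqrt D-1$ | $2\sqrt D-1$ | $\asymp\sqrt D/N$ |
| Diagonal | $D$ | $1$ | $\asymp1/N$ |

### A. On Prescribed Zeros and Generic Models

Let $\mathcal L$ consist of the symmetric matrices whose off-diagonal entries vanish outside the edges of a given graph. Then $d$ is the size $b$ of the largest connected component.

Indeed, adding $\varepsilon e_ie_i^T$ to $A\in\partial\mathcal L$, with $e_i\not\perp\ker A$, lowers the corank by one. So regular points have corank one. Their kernel vector is supported on one component, which gives $p\le b$. Equality holds for the graph Laplacian of the largest component, extended by the identity. Every connected pattern of zeros is therefore exactly as hard as the unrestricted model.

Next let $\mathcal L$ be spanned by $I$ and independent symmetric Gaussian matrices $H_1,\dots,H_{m-1}$, where $m\le D(D+1)/2$. Then $d=\min\{m-1,D\}$ almost surely. The upper bound holds because $A|_{\ker A}=0$. For the lower bound, take $A=H_1-\lambda_{\min}(H_1)I$, with kernel vector $v$. The vectors $v,H_2v,\dots,H_{m-1}v$ are in general position.

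### B. On Kronecker Sums and Repeated Blocks

Let $\mathcal L=\{H_1\otimes I_{D_2}+I_{D_1}\otimes H_2\}$. A boundary point can be written with both $H_i$ singular and positive semidefinite, and its kernel is then $\ker H_1\otimes\ker H_2$. At a regular point, the kernel is therefore spanned by a single vector $u\otimes v$. Since
$$
\mathcal L(u\otimes v)=\mathbb R^{D_1}\otimes v+u\otimes\mathbb R^{D_2},
$$
we get $d=D_1+D_2-1$.

Finally, let $\mathcal L=\{H\otimes I_r\}$, where $H$ ranges over symmetric matrices of size $b\ge2$. Regular kernels have the form $v\otimes\mathbb R^r$, and $d=b/r$. Here the denominator in the definition of $d$ counts the independent copies contained in each example.

## V. Proofs of Lemmas and Corollaries

### A. Proof of Lemma 1

For $H\in\mathcal L$, let $\theta(t)=O(t)$ be the smallest eigenvalue of $E^{-1}(A+tH)$. The matrix $A+tH-\theta(t)E$ lies in $\partial\mathcal L$. By regularity it has rank $D-r$ for small $t$, so its Schur complement vanishes:
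$$
tH_{11}-\theta(t)I_r=\big(tH_{21}-\theta(t)E_{21}\big)^T\big(I+O(t)\big)\big(tH_{21}-\theta(t)E_{21}\big).
$$
The right side is $O(t^2)$. Dividing by $t$ shows that $H_{11}$ is a limit of multiples of $I_r$, hence such a multiple. If $H_{11}=0$, then $\theta(t)=O(t^2)$, and dividing by $t^2$ gives
$$
H_{21}^TH_{21}=-\lim_{t\to0}t^{-2}\theta(t)\,I_r .
$$
This proves (2).

The map $H|_{\ker A}\mapsto H_{11}$ has a one-dimensional image and a kernel isomorphic to $\mathcal B$. Thus $\dim\mathcal B=p-1$. If $r=D$, then $m=1$, which is excluded. By (2), the map $B\mapsto Be_1$ is injective on $\mathcal B$, so $p-1\le D-r$. ∎

### B. Proof of Lemma 2

**i) A limiting problem.** Choose $H_B\in\mathcal L$, linear in $B\in\mathcal B$, with $(H_B)_{11}=0$ and $(H_B)_{21}=B$. For $s,\tau>0$, put
$$
\Sigma_\tau=A+\tau H_B+\tau^2\big(s+\|B\|_F^2/r\big)E\in\mathcal L,\qquad J_\tau=\mathrm{diag}(\tau^{-1}I_r,I_{D-r}).
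$$
By (2), as $\tau\to0$,
$$
J_\tau\Sigma_\tau J_\tau\longrightarrow\Gamma_{B,s}=\begin{pmatrix}sI_r+B^TB&B^T\\B&I\end{pmatrix}\succ0,
$$
uniformly on compact sets of $(B,s)$. The limit is the covariance of $(y,z)$, where $y=B^Tz+\sqrt s\,\epsilon$ and $z,\epsilon$ are independent standard Gaussian vectors.

Apply the known transformation $J_\tau$ to the data, and fix $a$ in the new coordinates. On compact parameter sets, $\Sigma_\tau$ is eventually positive definite, and the laws of the data converge uniformly in total variation. Also $\delta(w)$ converges uniformly in $w$ and in the parameters.

Hence $R_N(\mathcal L)$ is at least the Bayes risk of the limiting problem for every compactly supported prior on $(B,s)$. The loss is bounded, so truncation extends this to every prior.

**ii) Parts 1 and 2.** We may assume $k=p-1\ge1$. Take $s=1$ and $a=\sqrt\lambda\,(u,0)$, with $\|u\|=1$ and any $\lambda>0$. The limiting power is $\lambda$ for every $B$.

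For $w=(b,-b')$ we have $w^T\Gamma_{B,1}w=\|b\|^2+\|Bb-b'\|^2$. If $b=0$, then $\delta=0$. Otherwise normalize $\|b\|=1$, so that
$$
\delta(w)\le\big(1+\|Bb-b'\|^2\big)^{-1}.
$$

Identify $\mathcal B$ with $\mathbb R^k$ through the Frobenius inner product, and give $B$ the prior $\mathcal N(0,\sigma^2I_k)$. Let $G$ be the matrix of the quadratic form $B\mapsto\sum_{t=1}^N\|B^Tz_t\|^2$. Then $\mathbb EG=NI_k$, and the posterior is Gaussian with covariance $G_\sigma^{-1}$, where $G_\sigma=G+\sigma^{-2}I_k$.

By Proposition 1 and (2), every rule satisfies
$$
\mathbb E\delta\le\mathbb E\big(1+\xi^TG_\sigma^{-1}\xi/r\big)^{-1},\tag{6}
$$
where $\xi\sim\mathcal N(0,I_k)$ is independent of $G$.

By Cauchy–Schwarz, $\xi^TG_\sigma^{-1}\xi\ge\|\xi\|^4/\xi^TG_\sigma\xi$. The function $x\mapsto x/(x+t)$ is concave, so Jensen's inequality applies conditionally on $\xi$. With $N'=N+\sigma^{-2}$, we obtain
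$$
1-\mathbb E\delta\ge\mathbb E\frac{\chi_k^2}{rN'+\chi_k^2}=k\,\mathbb E\frac1{rN'+\chi_{k+2}^2}\ge\frac k{rN'+k+2}.
$$
Letting $\sigma\to\infty$ proves part 1.

If $r=1$, then $G$ is a standard $k\times k$ Wishart matrix with $N$ degrees of freedom. As $\sigma\to\infty$, the variable $\xi^TG_\sigma^{-1}\xi$ tends to infinity if $N<k$. If $N\ge k$, it tends to a ratio $\chi_k^2/\chi^2_{N-k+1}$ of independent variables. The right side of (6) thus tends to $(1-k/(N+1))_+$, which proves part 2.

**iii) Part 3.** Take $B=0$, and let $s$ be uniform on $\{1,1+\eta\}$, where $\eta=(rN)^{-1/2}$. The Kullback–Leibler divergence between the two laws of the data is $\frac{rN}2(\eta-\log(1+\eta))\le\frac14$. Their total variation distance is therefore less than $\frac12$.

Let $a=(u,u')$ with unit vectors $u,u'$. For $w=(b,b')$, put $x=b^Tu$ and $y=b'^Tu'$. If $x=y=0$, the loss is $1$. Otherwise normalize $x^2+y^2=1$. Then
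$$
1-\delta(w)\ge\frac{(sx-y)^2}{(1+s)(sx^2+y^2)}\ge\frac{(sx-y)^2}6 .
$$
If $|x|\ge1/2$, the losses at the two values of $s$ sum to at least $\eta^2/48$. If $|x|<1/2$, then $|x-y|>1/3$, and they sum to at least $1/54$. The Bayes risk is thus at least $\frac12\cdot\frac12\cdot\eta^2/54$. ∎

### C. Proof of Lemma 3

**i) Parts 1 and 2.** The algebraic set $W=\{\det=0\}\setminus\bigcup_jZ_j^\circ$ has dimension at most $m-2$. Thus $W+\mathbb CI$ lies in the zero set of a nonzero polynomial. Call a real $H$ generic if this polynomial does not vanish at $H$. Since $H-\lambda_{\min}(H)I$ and $\lambda_{\max}(H)I-H$ lie in $\partial\mathcal L$, part 1 follows.

The first claim of part 2 is Lemma 1 with $E=I$. The norm identity holds for generic $H$ by part 1. It extends to all $H$ because both sides are seminorms, hence continuous.

**ii) Choice of a chart.** Write $r=r_j$ and $p=p_j$. Let $K_1,\dots,K_M\in\mathcal K_j$ have $\varepsilon$-separated projectors and orthonormal bases $U_i$. Let $\Omega$ be a standard Gaussian $D\times r$ matrix, so that each $\Omega^TU_i$ is a standard Gaussian $r\times r$ matrix.

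By Markov's inequality, $\|\Omega^TU_i\|_F\le2r$ with probability at least $3/4$. Each row of $(\Omega^TU_i)^{-1}$ has norm distributed as $1/|\mathcal N(0,1)|$. So all these rows have norm at most $4r$ with probability at least $3/4$.

Fix $\Omega$ such that both properties hold for at least $M/2$ indices. For those indices put $F_i=U_i(\Omega^TU_i)^{-1}$. Then $\|F_i\|_F\le4r^{3/2}$, and for $i\ne l$,
$$
\varepsilon\le\|P_{K_i}-P_{K_l}\|_F=\sqrt2\,\big\|(I-P_{K_l})(F_i-F_l)\Omega^TU_i\big\|_F\le3r\|F_i-F_l\|_F .\tag{7}
$$

**iii) Dimension and degree.** Let $Z^\Omega$ be the Zariski open set of those $H\in Z_j^\circ$ whose kernel has a basis $F(H)$ with $\Omega^TF(H)=I_r$. This basis is unique, and $H\mapsto F(H)$ is a morphism. The closure $X\subset\mathbb C^{D\times r}$ of its image is irreducible and contains the $F_i$.

For $F$ in the image, the linear space $V_F=\{H\in\mathcal L_{\mathbb C}:HF=0\}$ has dimension $m-p$. It consists of singular matrices and contains a point that lies on $Z_j$ only, so $V_F\subset Z_j$. The fiber over $F$ is the dense open subset $V_F\cap Z^\Omega$ of $V_F$. Hence
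$$
\dim X=(m-1)-(m-p)=p-1 .
$$

A generic affine subspace $\Lambda\subset\mathbb C^{D\times r}$ of codimension $p-1$ meets $X$ in $\deg X$ points, all in the image of $Z^\Omega$. A generic affine subspace $\Lambda'\subset\mathcal L_{\mathbb C}$ of dimension $p$ meets each of the corresponding spaces $V_F$ in exactly one point, and that point lies in $Z^\Omega$. This gives $\deg X$ solutions of
$$
HF=0,\qquad\Omega^TF=I_r,\qquad(H,F)\in\Lambda'\times\Lambda .
$$

These solutions are isolated. Indeed, a solution $(H',F')$ near $(H,F)$ has $H'$ singular, so $H'\in Z^\Omega$. Then $F'$ lies in the finite set $X\cap\Lambda$, so $F'=F$, and hence $H'=H$.

Proposition 2 gives $\deg X\le\binom{Dr+1}{p}$. By (7) and Proposition 3,
$$
M\le2\binom{Dr+1}{p}\big(25\,r^{5/2}/\varepsilon\big)^{2(p-1)}.
$$
Since $r\le Dr/p$ by (3), we get $\log M\le Cp\log(eDr/p)+2p\log(1/\varepsilon)$. Finally, $x\log(eD/x)$ increases on $(0,D]$ and $p/r\le d$, so $p\log(eDr/p)\le rh$. ∎

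### D. Proof of Lemma 4

The discrepancy is invariant under a simultaneous change of coordinates, so we may assume $\Sigma=I$.

Put $\varepsilon=\mathrm{dis}(I)+\sqrt{d/n}$. Both $T_K(I)$ and $T_K(\widetilde\Sigma)$ lie within $\varepsilon$ of $1$. By Lemma 3(2), $T_K(\widetilde\Sigma)=T_K(I)/\ell_K(\widetilde\Sigma)$. If $\varepsilon\le1/2$, it follows that $|\ell_K(\widetilde\Sigma)-1|\le4\varepsilon$ for all $K$, and so $\|\widetilde\Sigma-I\|\le4\varepsilon$. Thus $\rho\le4\varepsilon$ in all cases.

We bound $\mathrm{dis}(I)$ by chaining. Fix an active $j$, and write $r=r_j$. For $i\ge0$, let $\mathcal N_i$ be a maximal $2^{-i}$-separated subset of $\{P_K:K\in\mathcal K_j\}$.

At level $0$, consider the matrices $Y=P/r$ with $P\in\mathcal N_0$. At level $i\ge1$, consider $Y=(P-P')/r$, where $P\in\mathcal N_i$ and $P'$ is a chosen nearest point of $\mathcal N_{i-1}$. At every level,
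$$
\|Y\|_F\le2^{1-i}/\sqrt r,\qquad\|Y\|\le2^{1-i}/r .
$$
Apply Proposition 1 to these matrices with $t_i=\log|\mathcal N_i|+\log(4D)+i+s$. The total failure probability over all $Y$, $i$ and $j$ is at most $e^{-s}$.

By (3), $1/r\le\min\{1,d\}$. Also $\min\{1,d\}\log(eD)\le h$ and $d\le h$. Lemma 3(3) therefore gives $t_i/r\le C(i+1)(h+ds)$. Summing along chains, and using the density of $\bigcup_i\mathcal N_i$, we get
$$
\mathrm{dis}(I)\le C(\sqrt x+x),\qquad x=(h+ds)/n .
$$
Since $\rho\le1$, this gives $\rho^2\le Cx$. Integrating the tail gives the bound on the mean. ∎

### E. Proof of Lemma 5

**i) A barrier from the active components.** Factor the determinant on $\mathcal L_{\mathbb C}$. Let $f$ be the product of the factors belonging to active components, with their multiplicities, normalized by $f(I)=1$.

For real $H$, the monic polynomial $t\mapsto f(tI-H)$ divides the characteristic polynomial of $H$. Its roots are therefore real, $f$ is real, and Proposition 4 applies. Call these roots the *active eigenvalues* of $H$. Sums over $\theta$ below run over them with multiplicity.

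For generic $H$, the active eigenvalues are the eigenvalues $\theta$ with $H-\theta I\in Z_j^\circ$ for an active $j$, each with its full multiplicity $r_j$. They include the two extreme eigenvalues, and by continuity this remains true for all $H$. Writing $\pi_l(H)=\sum_\theta\theta^l$, we thus have
$$
\|H\|^2\le\pi_2(H)\le\|H\|_F^2.\tag{8}
$$
Define $\psi=-\log f$ on $\mathcal L_{++}$.

**ii) A fourth-derivative inequality.** Fix $\Sigma\in\mathcal L_{++}$ and $G\in\mathcal L$. Consider the bilinear forms
$$
M=\nabla^2\psi(\Sigma),\qquad F_G=\nabla^4\psi(\Sigma)[G,G,\cdot,\cdot].
$$
We claim that
$$
M\succ0,\qquad F_G\succeq0,\qquad\mathrm{Tr}(M^{-1}F_G)\le6d\,M(G,G).\tag{9}
$$

A congruence carries active components to active components and changes $\psi$ only by a constant. So we may assume $\Sigma=I$. The expansion $\psi(I+G)=\sum_{l\ge1}(-1)^l\pi_l(G)/l$ gives
$$
M(G,G)=\pi_2(G),\qquad F_G=\tfrac12\nabla^2\pi_4(G).
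$$
The first two claims follow from (8) and Proposition 4. By continuity, it suffices to prove the third for generic $G$.

Let $\theta$ be an active eigenvalue of $G$, with eigenspace $K$ and $G-\theta I\in Z_j^\circ$. Since $Z_j^\circ$ is open in $\{\det=0\}$, this eigenvalue does not split under small perturbations within $\mathcal L$. It is therefore a smooth function near $G$, with differential $H\mapsto\mathrm{Tr}(P_KH)/r_j$.

If $H|_K=0$, then both $\theta$ and $K$ stay fixed along $G+sH$ for small $s$. So for any smooth $g$, the gradient of $g(\theta)$ is constant along this line. These directions $H$ form a subspace of codimension $p_j$. Hence
$$
\mathrm{rank}\,\nabla^2g(\theta)\le p_j\le d\,r_j.\tag{10}
$$

For $t>0$, put $g_t(H)=\sum_\theta(|\theta|-t)_+^2$. Both $(|x|-t)_+^2$ and $x^2-(|x|-t)_+^2$ are convex in $x$. By Proposition 4, both $g_t$ and $\pi_2-g_t$ are convex. Except for finitely many $t$, the function $g_t$ is smooth near $G$, and then
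$$
0\preceq\nabla^2g_t(G)\preceq2M .
$$
Let $n(t)$ be the number of active eigenvalues of $G$ with $|\theta|>t$, counted with multiplicity. By (10), $\nabla^2g_t(G)$ has rank at most $d\,n(t)$. Consequently
$$
\mathrm{Tr}\big(M^{-1}\nabla^2g_t(G)\big)\le2d\,n(t).
$$

The identity $x^4=12\int_0^\infty t\,(|x|-t)_+^2\,dt$ may be differentiated twice under the integral sign. By the chain rule,
$$
\mathrm{Tr}\big(M^{-1}\nabla^2\pi_4(G)\big)\le24d\int_0^\infty t\,n(t)\,dt=12d\,\pi_2(G).
$$
This proves (9).

**iii) A maximum principle.** On the ball $\{H\in\mathcal L:\|H\|<1\}$, put
$$
\phi(H)=\psi(I+H)+\psi(I-H)=-\sum_\theta\log(1-\theta^2).
$$
Then $\phi\ge0$, $\phi(0)=0$, and $\phi\to\infty$ at the boundary of the ball.

From now on write $M(H)=\nabla^2\phi(H)=M_++M_-$, where $M_\pm=\nabla^2\psi(I\pm H)$. Since $M^{-1}\preceq M_\pm^{-1}$ and the forms $F_G$ are positive semidefinite, (9) gives
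$$
\mathrm{Tr}\big(M^{-1}\nabla^4\phi[G,G,\cdot,\cdot]\big)\le6d\,M(G,G).\tag{11}
$$

Define $q(H)=\mathrm{Tr}(M(H)^{-1}Q)\ge0$. This function is bounded, because (8), applied after a congruence, gives
$$
M_+(G,G)\ge\big\|(I+H)^{-1/2}G(I+H)^{-1/2}\big\|^2\ge\|G\|^2/4 .
$$
For $\alpha>3d$ and $\varepsilon>0$, the function $q+\alpha Q-\varepsilon\phi$ therefore attains its maximum at an interior point $H_*$.

Choose linear coordinates on $\mathcal L$ in which $M(H_*)=I_m$, and let $\Delta$ be the Laplacian in these coordinates. At $H_*$, inequality (11) says that $\Delta M\preceq6d\,I_m$. Thus
$$
\Delta(M^{-1})=2\sum_i(\partial_iM)^2-\Delta M\succeq-6d\,I_m .
$$
At $H_*$ we therefore have $\Delta q\ge-6dq$, $\Delta Q=2q$ and $\Delta\phi=m$. The Laplacian is nonpositive at a maximum, so
$$
(2\alpha-6d)\,q(H_*)\le\varepsilon m .
$$

Comparing the values at $0$ and $H_*$, and using $Q(H_*)\le1$, we get
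$$
q(0)\le q(H_*)+\alpha\le\frac{\varepsilon m}{2\alpha-6d}+\alpha .
$$
Let $\varepsilon\to0$ and then $\alpha\downarrow3d$, to obtain $q(0)\le3d$. Finally, $M(0)(G,G)=2\pi_2(G)\le2\|G\|_F^2$, so $q(0)\ge\frac12\sum_iQ(L_i)$. ∎

### F. Proof of Lemma 6

Let $w_*=\Sigma^{-1}a$ and $v_t=w_t-w_*$. Then $\|w_*\|\le2$ and $\|v_0\|\le2\|\Sigma-I\|$. Since $\Sigma\in\mathcal L$, the noise in step $t$ is
$$
\zeta_t=\big(\Pi_{\mathcal L}(x_tx_t^T)-\Sigma\big)w_t=\sum_i\big(x_t^TL_ix_t-\mathrm{Tr}\,L_i\Sigma\big)L_iw_t ,
$$
and its conditional mean is zero.

For symmetric $H$, we have $\mathrm{Var}(x_t^THx_t)=2\,\mathrm{Tr}(H\Sigma H\Sigma)\le\frac92\|H\|_F^2$. So the coefficients in this sum have covariance at most $\frac92I_m$. Lemma 5, with $Q(H)=\|Hw_t\|^2/4$, gives
$$
\mathbb E\big[\|\zeta_t\|^2\mid w_t\big]\le\tfrac92\sum_i\|L_iw_t\|^2\le108\,d .
$$

The map $\Pi_2$ is nonexpansive and fixes $w_*$, and $\|I-\frac2{t+2}\Sigma\|\le\frac{t+1}{t+2}$. Hence
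$$
(t+2)^2\,\mathbb E\|v_{t+1}\|^2\le(t+1)^2\,\mathbb E\|v_t\|^2+432\,d .
$$
Summing gives $\mathbb E\|v_n\|^2\le4\|\Sigma-I\|^2/n^2+432\,d/n$. Since $\lambda\ge2/3$,
$$
1-\delta(w_n)=\sin^2\angle(\Sigma^{1/2}w_n,\Sigma^{1/2}w_*)\le\frac{v_n^T\Sigma v_n}{\lambda}\le\frac94\|v_n\|^2 .
$$
Taking expectations completes the proof. ∎

### G. Proof of Corollary 1

For part 1, compute the pilot $\widetilde\Sigma$ from the unbiased pooled covariance, which has the law of $\widehat\Sigma$ with $n=N-c-1$. Use the subspace $\widetilde\Sigma^{-1}\mathrm{range}(\widehat S)$, where $\widehat S$ is the sample between-class scatter. Since $d=o(D)$, we have $h/n\to0$, so $\rho\to0$ in probability, uniformly in $\Sigma$.

In the coordinates that define $\delta_i$, a suitable contrast of the sample means equals
$$
v=\sqrt{\lambda_i}\,e_i+\xi/\sqrt N,\qquad\xi\sim\mathcal N(0,I_D),
$$
as in the proof of [1, Lemma 6]. This vector lies in the range of $\widehat S$, and $\cos^2\angle(e_i,v)\to\lambda_i/(\lambda_i+\gamma)$. As in (5), the angle between $v$ and $\widetilde\Sigma^{-1}v$ tends to zero. This proves part 1.

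For part 2, choose a regular point with $p/r=d\ge\kappa D$. Then
$$
\frac{p-1}{rN+p+1}\ge\frac{\kappa\gamma}{1+\kappa\gamma}-o(1).
$$
For each $D$, the problems used in Lemma 2(1) have power tending to the prescribed $\lambda$ as $\tau\to0$. Rescale their means by factors tending to $1$, so that the power is exactly $\lambda$. This leaves $\delta$ unchanged and alters the law of the labelled data by $o(1)$ in total variation. Before the rescaling, the lower bound holds even with the means revealed. It therefore holds afterwards for methods that see only the labelled data. ∎

### H. Proof of Corollary 2

The function $t\mapsto\Phi(-\sqrt t)$ is convex on $[0,\infty)$. Take the direction from Theorem 1(2), orient it so that $\widehat w^Ta\ge0$, and threshold at the midpoint of the means. The error is
$$
\Phi(-\sqrt{\lambda\delta})\le\delta P_{Bayes}+(1-\delta)/2 ,
$$
and taking expectations gives the upper bound.

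For the converse, use the limiting problem and Gaussian prior of Section V-B, with $r=1$, means $\pm a$ and power $\lambda'>\lambda$. The convergence in total variation also covers an additional test point $(y,z)$.

The vector $z$ is independent of the label, of $B$ and of the training data. Given the training data, $z$ and the label, the variable $y$ is Gaussian. Its mean is $\pm\sqrt{\lambda'}+\overline B^Tz$, where $\overline B$ is the posterior mean. Its variance is $1+\xi^TG_\sigma^{-1}\xi$, where $\xi$ is the projection of $z$ onto $\mathcal B$.

The smallest average error of any classifier is therefore
$$
\mathbb E\,\Phi\left(-\sqrt{\frac{\lambda'}{1+\xi^TG_\sigma^{-1}\xi}}\right)\ge\Phi\left(-\sqrt{\lambda'\,\mathbb E\frac1{1+\xi^TG_\sigma^{-1}\xi}}\right).
$$
Let $\sigma\to\infty$, use the limit of (6), and then let $\lambda'\downarrow\lambda$. ∎

## VI. Conclusion

For every linear covariance model and every $N\ge D$, the least possible worst-case cost of covariance estimation is of order $d(\mathcal L)/N$. Structure removes the covariance term of the Bian–Tao bound exactly when $d(\mathcal L)=o(D)$. Models with about $D$ parameters can have losses of order $1/N$, $\sqrt D/N$ or $D/N$.

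The result has three limits. The hard instances are nearly singular, so a bound on the condition number can lower the risk. The pilot estimator is not claimed to be computable in polynomial time. Finally, when $N$ is smaller than both $D$ and $C_0(d+1)\log(eD/d)$, our bounds can differ by the factor $\log(eD/d)$, and we do not know whether this factor is needed.

## References

[1] W. Bian and D. Tao, "Asymptotic generalization bound of Fisher's linear discriminant analysis," arXiv:1208.3030, 2012.

[2] T. W. Anderson, "Asymptotically efficient estimation of covariance matrices with linear structure," *Ann. Statist.*, vol. 1, 1973.

[3] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[4] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

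[5] W. Fulton, *Intersection Theory*, 2nd ed. Springer, 1998, §§8.4 and 12.3.

[6] E. M. Chirka, *Complex Analytic Sets*. Kluwer, 1989.

[7] H. H. Bauschke, O. Güler, A. S. Lewis and H. S. Sendov, "Hyperbolic polynomials and convex analysis," *Canad. J. Math.*, vol. 53, 2001.

[8] I. S. Reed, J. D. Mallett and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, 1974.

[9] Š. Raudys and D. M. Young, "Results in statistical discriminant analysis: a review of the former Soviet Union literature," *J. Multivariate Anal.*, vol. 89, 2004.

[10] C. Wang and B. Jiang, "On the dimension effect of regularized linear discriminant analysis," *Electron. J. Stat.*, vol. 12, 2018.

[11] E. Dobriban and S. Wager, "High-dimensional asymptotics of prediction: ridge regression and classification," *Ann. Statist.*, vol. 46, 2018.

[12] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.*, vol. 50, 2022.

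[13] P. Zwiernik, C. Uhler and D. Richards, "Maximum likelihood estimation for linear Gaussian covariance models," *J. R. Stat. Soc. B*, vol. 79, 2017.

[14] P. J. Bickel and E. Levina, "Regularized estimation of large covariance matrices," *Ann. Statist.*, vol. 36, 2008.

[15] Y. C. Eldar, J. Li, C. Musco and C. Musco, "Sample efficient Toeplitz covariance estimation," arXiv:1905.05643, 2019.

[16] T. T. Cai and L. Zhang, "High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data," *J. R. Stat. Soc. B*, vol. 81, 2019.

[17] R. Nitzberg, "Application of maximum likelihood estimation of persymmetric covariance matrices to adaptive processing," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 16, 1980.

[18] I. Soloveychik, D. Trushin and A. Wiesel, "Group symmetric robust covariance estimation," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[19] K. M. Ball and M. Prodromou, "A sharp combinatorial version of Vaaler's theorem," *Bull. London Math. Soc.*, vol. 41, 2009.

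[20] O. Güler, "Hyperbolic polynomials and interior point methods for convex programming," *Math. Oper. Res.*, vol. 22, 1997.

[21] S.-T. Yau, "Harmonic functions on complete Riemannian manifolds," *Comm. Pure Appl. Math.*, vol. 28, 1975.
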